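# High-Dimensional Affine Subspace Clustering: Telling Two Clusters from $n^{1-\varepsilon}$ Is NP-Hard under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine subspace clustering asks for $k$ parameter vectors such that each of $n$ given linear equations is nearly satisfied by one of them. Convex relaxations have been proposed to solve this problem without initialization and without assumptions on the data. We study what any tractable method can guarantee in the worst case when the dimension is part of the input. For every $\varepsilon>0$, it is NP-hard under randomized reductions to distinguish data that are fitted exactly by *two* vectors from data for which no vector fits more than $n^{\varepsilon}$ equations. Hence, unless NP = ZPP, no polynomial-time algorithm achieves a finite approximation factor, even if it may use $n^{1-\varepsilon}$ clusters in place of two. The exponent is optimal. The same gap holds for hyperplane clustering with Euclidean distances and approximation factors up to $2^{\mathrm{poly}(n)}$. The proof introduces a gap amplification that keeps the number of clusters at two and gains more in soundness than it loses in dimension.

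## 1 Introduction

Let data $(A_i,b_i)\in\mathbb R^{l\times d}\times\mathbb R^l$, $i\in[n]:=\{1,\dots,n\}$, be given. The affine subspace clustering problem is to compute

$$\operatorname{opt}_k:=\min_{x_1,\dots,x_k\in\mathbb R^d}\ \sum_{i\in[n]}\min_{j\in[k]}\|A_ix_j-b_i\|^2 .\tag{1}$$

For $A_i=I$ this is $k$-means clustering, which has a well-studied semidefinite relaxation [19]. For $l=1$ it is mixed linear regression, and $\operatorname{opt}_k=0$ says that a linear system splits into $k$ consistent subsystems [1].

Silvestri, Reinelt and Schnörr [20, 21] gave a convex relaxation of (1) that avoids the symmetry between cluster labels. It rests on a segmentation of the parameter space into polytopes, and they left open how to derive a suitable segmentation efficiently from the data. Behind this lies a more basic question. Recovery guarantees for subspace clustering and mixed regression use structure, such as independent subspaces [9] or Gaussian covariates [5]. *What can a tractable method guarantee without such structure?*

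Deciding whether $\operatorname{opt}_2=0$ is NP-hard [22], and so is covering points by two hyperplanes [4]. This does not settle the question, since a method that explains two-cluster data by a moderate number of clusters would still be useful. Stronger bounds follow from hypergraph colouring. Let the datum of a vertex $v$ consist of the equations $y_{v,e}=0$ and $\sum_{u\in e}y_{u,e}=1$ for all edges $e\ni v$. A set of data is then consistent exactly if it contains no edge. Thus [8] excludes any constant number of clusters unless P = NP, and [15] excludes $2^{(\log n)^c}$ clusters, for some $c>0$, unless NP has quasi-polynomial algorithms. For lines in the plane and growing $k$, constant factors have recently been ruled out as well [23].

A second line of research concerns the largest consistent subsystem. Its size is hard to approximate within $n^{1-\varepsilon}$ under randomized reductions [10]. It is also NP-hard to satisfy a small constant fraction of the equations when almost all can be satisfied [11, 13]. These results place no condition on the equations that the good solution violates. For $k=2$, *all* of them must be satisfied by one further vector, and this is the difficulty addressed here.

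**Contribution, Organization.** We prove that, for unbounded dimension, two clusters cannot be told from $n^{1-\varepsilon}$ clusters in polynomial time unless NP = ZPP. In the negative instances, no vector fits even a factor $1+\varepsilon$ more equations than plain interpolation does. Under P ≠ NP alone we obtain the gap $2$ versus $n^c$ for some $c>0$. We know of no earlier polynomial gap for a constant number of clusters.

Section 2 states these results. Section 3 describes the reduction, and Section 4 analyzes it. Section 5 derives the consequences for convex relaxations and for hyperplane clustering. Logarithms are binary.

## 2 Clustering with Surplus Clusters

### 2.1 Problem, Main Results

We take $l=1$ and $A_i=a_i^\top$. The equations *fitted* by $x\in\mathbb R^d$ are indexed by

$$I(x):=\{i\in[n]\colon |\langle a_i,x\rangle-b_i|\le 1\}.$$

**Theorem 1.** *Let $0<\varepsilon<1$. There is a randomized polynomial-time algorithm that maps a 3SAT formula to data $(a_i,b_i)\in\mathbb Z^d\times\mathbb Z$, $i\in[n]$, with $2d\le n^\varepsilon$ and with entries bounded by a polynomial in $n$, such that the following holds.*

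*(i) If the formula is satisfiable, there are always $x_1,x_2\in\{0,1\}^d$ such that each equation $\langle a_i,x\rangle=b_i$ is satisfied by $x_1$ or by $x_2$.*

*(ii) If the formula is unsatisfiable, then with probability at least $1/2$ all $x\in\mathbb R^d$ satisfy*

$$|I(x)|\ \le\ (1+\varepsilon)\operatorname{rank}\{a_i\colon i\in I(x)\}\ \le\ n^{\varepsilon}.\tag{2}$$

Case (i) gives $\operatorname{opt}_2=0$, whereas (2) gives $\operatorname{opt}_K\ge n-Kn^{\varepsilon}$ for all $K$. These bounds are essentially best possible: linearly independent equations can always be solved simultaneously, and $n$ clusters suffice for any $n$ solvable equations.

**Theorem 2.** *There are $c>0$ and a deterministic polynomial-time reduction from 3SAT to integer data such that (i) holds and, for unsatisfiable formulas, every $x\in\mathbb R^d$ solves at most $n^{1-c}$ of the equations exactly.*

### 2.2 Why Standard Amplification Does Not Suffice

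This subsection is motivation only. Suppose we have a random equation in $d$ unknowns which, in the negative case, is satisfied by any fixed vector with probability at most $\delta$. Since interpolation fits up to $d$ equations, a gap of $n^{1-\varepsilon}$ calls for $\delta\le d^{-\kappa}$ with an arbitrarily large constant $\kappa$.

Combining $r$ independent equations improves $\delta$ to about $\delta^r$. But each of them belongs to one of two clusters, so $2^r$ patterns arise. One can return to two clusters by applying a Boolean function to the pattern and linearizing it. If this function has degree $r$, the dimension grows to $d^r$ and nothing is gained.

We therefore need a Boolean function whose degree is smaller than the number of inputs that a false solution has to control. Such separations appear in work on the log-rank conjecture [17]. We use the sorting function of Ambainis [2], whose small degree and large certificates were also exploited in [18]. Composed with large lookup tables, it multiplies the degree by about $8s$ and the exponent of $\delta$ by $9s$, where $s$ is a constant. Iterating this step proves Theorem 1.

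## 3 Reduction to Two Clusters

### 3.1 Problem, Problem Reformulation

Let $N$ be the size of the formula, which we may assume to be large. We use three known results.

**(A) Low-error PCP [6].** There are constants $q\in\mathbb N$ and $c_0>0$ such that a formula can be transformed in polynomial time into a list $\mathcal T$ of tests on assignments $\pi\in\Sigma^V$. Each test reads at most $q$ variables, and $2\le|\Sigma|\le 2^{O(\sqrt{\log N})}$. If the formula is satisfiable, some assignment passes all tests. Otherwise, every assignment passes at most a fraction $2^{-c_0\sqrt{\log N}}$ of them.

**(B) Expander walks [14].** For $L\in\mathbb N$ there is an explicit regular multigraph on $\mathcal T$ of degree $2^{O(L)}$ in which a uniformly random walk with $L$ vertices stays inside any given set of density $\mu$ with probability at most $(\mu+2^{-L})^{L-1}$. A power of a constant-degree expander has this property.

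**(C) Small-bias spaces [16].** For $M\in\mathbb N$ one can construct, in time $\mathrm{poly}(M,N)$, a multiset of strings in $\{0,1\}^M$ such that a random member shows any given pattern on any $R$ positions with probability at most $2^{-R}+1/N$.

**Views and Atoms.** Set $L:=\lceil\sqrt{\log N}\rceil$. A *view* is a walk with $L$ vertices in the graph of (B). Its *scope* is the set of variables read by its tests. Every test occurs in some view. An *atom* is specified by a view, a subset of its scope, and values for the variables in this subset. We identify it with the corresponding indicator function on $\Sigma^V$.

There are at most $|\mathcal T|\,2^{O(L^2)}$ such specifications. We fix an integer upper bound $M$ on their number with $N\le M\le N^{O(1)}$. In particular, a scope has at most $M$ subsets and at most $M$ assignments.

Let $F_j$ be the linear span of the products of $j$ atoms. The constant $1$ is an atom, so $F_j\subseteq F_{j+1}$. Also $F_iF_j\subseteq F_{i+j}$. Distinguish a symbol $0\in\Sigma$. A *monomial of $F_j$* is a function

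$$m_{S,c}(\pi)=\prod_{v\in S}\mathbf 1[\pi_v=c_v],\qquad c\in(\Sigma\setminus\{0\})^S,$$

where $S$ is contained in a union of $j$ scopes.

**Lemma 1.** *The monomials of $F_j$ form a basis with at most $M^j$ elements. A $\{0,1\}$-valued function $p\in F_j$ has integer coefficients in this basis, and their absolute values sum to at most $M^{2j}$. For fixed $j$ they can be computed from polynomially many values of $p$.*

*Proof.* The functions $m_{S,c}$ with $S\subseteq U$ form a basis of the functions of the variables in $U$. A product of $j$ atoms depends only on a union of $j$ scopes. Conversely, every monomial of $F_j$ is a product of $j$ atoms. This proves the first claim. By Möbius inversion, the coefficient of $m_{S,c}$ in $p$ is

$$\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,p(c\text{ on }S',\ 0\text{ elsewhere}),$$

and this sum has $2^{|S|}\le M^j$ terms. □

The unknowns of our equations will be linear functionals on such a space. They may be regarded as signed mixtures of assignments, as in [3, 7].

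### 3.2 Random Labelings

A *labeling* is a function $f\colon\Sigma^V\to\{0,1\}$. Each datum will be built from a labeling $f$, and a satisfying assignment $\pi$ will place it in cluster $f(\pi)$.

For $u\in\{0,1\}^4$, let $\operatorname{Sort}(u)=1$ if the sequence $u$ is nondecreasing or nonincreasing, and $\operatorname{Sort}(u)=0$ otherwise.

**Lemma 2 (cf. [2, 18]).** *The function $\operatorname{Sort}$ is a polynomial of degree two. After any two of its inputs are fixed, it still takes both values.*

*Proof.* Put $v_i=1-2u_i$. Counting the sign changes in $v$ shows that

$$2\operatorname{Sort}(u)-1=\tfrac12\,(v_1v_2+v_2v_3+v_3v_4-v_4v_1).$$

If the two free variables share a monomial, this monomial survives. Otherwise they are $v_1,v_3$ or $v_2,v_4$, and the right-hand side reduces to one of them up to sign. □

Fix an integer $s\ge1$. We define distributions $\mathcal D_h$ of labelings.

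**Level 0.** Choose a uniformly random view and, independently, a random string from (C). Read the string as a truth table indexed by the assignments of the scope. The resulting labeling lies in $F_1$.

**Level $h+1$.** For each of four *groups* $i\in[4]$, draw

- *address labelings* $z_{i,1},\dots,z_{i,4s}$ from $\mathcal D_h$, and
- *table labelings* $y_{i,\omega}$, $\omega\in\{0,1\}^{4s}$, from $\mathcal D_0$,

all independently. With $z_i(\pi):=(z_{i,1}(\pi),\dots,z_{i,4s}(\pi))$, set

$$g_i(\pi):=y_{i,z_i(\pi)}(\pi),\qquad f:=\operatorname{Sort}(g_1,g_2,g_3,g_4).\tag{3}$$

We have $g_i=\sum_\omega \mathbf 1[z_i=\omega]\,y_{i,\omega}$. By Lemma 2, a labeling from $\mathcal D_h$ therefore lies in $F_{e_h}$, where

$$e_0=1,\qquad e_{h+1}=8s\,e_h+2,\qquad\text{so that}\quad e_h\le 2(8s)^h.\tag{4}$$

The bound follows from $e_{h+1}+1\le 8s(e_h+1)$. We call $e_h$ the *degree* of such a labeling.

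### 3.3 Linear Equations

Fix $h$, and write $e=e_h$ and $t=3e$. The unknown $x=(Y_0,Y_1)$ is a pair of linear functionals on $F_{4e}$, represented by their values on the monomials. For a test $T$, let $\chi_T\in F_1$ indicate the assignments that fail $T$.

The *block* of a labeling $f$ is the linear system

$$Y_0(1)+Y_1(1)=1,\tag{5a}$$

$$Y_\beta(m\,\chi_T)=0,\tag{5b}$$

$$Y_\beta(m\,\mathbf 1[f\ne\beta])=0,\tag{5c}$$

where $\beta\in\{0,1\}$, $T\in\mathcal T$, and $m$ runs through the monomials of $F_t$. Write these equations as $r_1(x)=\dots=r_J(x)=0$ with affine functions $r_\nu$, the *residuals*. For fixed $h$ and $s$, Lemma 1 shows that a block can be computed in polynomial time and has polynomially bounded integer coefficients.

Suppose that $\pi$ passes all tests, and let $\operatorname{ev}_\pi$ denote evaluation at $\pi$. Then

$$(\operatorname{ev}_\pi,0)\ \text{ solves the block if } f(\pi)=0,\qquad (0,\operatorname{ev}_\pi)\ \text{ solves it if } f(\pi)=1.\tag{6}$$

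Both vectors have entries in $\{0,1\}$, and neither depends on $f$.

### 3.4 Algorithm

Each datum is a random linear combination of the equations of one block. Such combinations are a standard device, see [11, 13]. The parameters will be chosen in Section 4.

**Algorithm 1**: Two-Cluster Reduction

**Data**: a 3SAT formula, constants $h,s$, integers $B,n$
**Result**: $(a_i,b_i)$, $i\in[n]$

1. Construct the tests, the views and the monomials of $F_{4e}$.
2. For each $i\in[n]$, independently:
   - draw $f$ from $\mathcal D_h$ and compute its residuals $r_1,\dots,r_J$;
   - draw $\rho_1,\dots,\rho_J$ independently and uniformly from $[B]$;
   - define $(a_i,b_i)$ by $\langle a_i,x\rangle-b_i=\sum_\nu\rho_\nu r_\nu(x)$.

By (6), the output always satisfies Theorem 1(i).

## 4 Analysis

Throughout this section the formula is unsatisfiable. We show that a functional respecting the tests must put weight on *both* values of almost every labeling, and therefore violates (5c).

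Let $t\ge1$, and let $Y$ be a linear functional on $F_t$. For $0\le j\le t$, call a set $E\subseteq\Sigma^V$ *$j$-heavy* if

$$\mathbf 1_E\in F_j\qquad\text{and}\qquad |Y(\mathbf 1_E)|\ge\tfrac13M^{-j}.$$

A $j$-heavy set is nonempty, and it is $j'$-heavy for $j\le j'\le t$. Linearity gives the following *splitting rule*. If a $j$-heavy set is intersected with the parts of a partition of $\Sigma^V$ into at most $M$ sets with indicators in $F_e$, where $e\ge1$ and $j+e\le t$, then one of the intersections is $(j+e)$-heavy.

We call $Y$ *admissible* if no $t$-heavy set is contained in a set $\{\chi_T=1\}$. A *state* is a pair $(E,j)$ such that $E$ is $j$-heavy. Let $f$ be a labeling of degree $e$.

- $f$ *steers* $(E,j)$ if $j+3e\le t$ and each of the sets $E\cap\{f=0\}$ and $E\cap\{f=1\}$ contains a $(j+3e)$-heavy set.
- $f$ is *stuck* at $(E,j)$ if $j+3e\le t$ and $f$ does not steer $(E,j)$.

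Let $\delta_h$ be the supremum, over all $t$, all admissible $Y$ and all states, of the probability that $f\sim\mathcal D_h$ is stuck at that state.

**Lemma 3 (Level Zero).** *There is an absolute constant $\gamma>0$ such that $\delta_0\le M^{-\gamma}$ for large $N$.*

*Proof.* Fix an admissible $Y$ and a state $(E,j)$ with $j+3\le t$. Call a value $c$ of a variable $v$ *live* if $E\cap\{\pi_v=c\}$ contains a $(j+1)$-heavy set. Put $R:=\lceil\log N\rceil$. Call a test *poor* if each of its variables has fewer than $R$ live values.

Let $T$ be any test. Splitting $E$ according to the variables of $T$ gives an assignment $\alpha$ of these variables such that $E\cap\{\pi\text{ extends }\alpha\}$ is $(j+1)$-heavy. All values of $\alpha$ are therefore live, and $\alpha$ passes $T$ because $Y$ is admissible.

Now give each variable that occurs in a test a uniformly random live value, independently. Every poor test is passed with probability at least $R^{-q}$. By (A), the density of the poor tests is at most

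$$R^q\,2^{-c_0\sqrt{\log N}}=2^{-\Omega(L)}.$$

By (B), a random view consists only of poor tests with probability at most $2^{-\Omega(L^2)}=N^{-\Omega(1)}$.

In any other view, some variable $v$ has $R$ live values. For each of these values, split a corresponding $(j+1)$-heavy set according to the scope of the view. This yields $R$ assignments of the scope, distinct at $v$, each of which is taken on a $(j+2)$-heavy subset of $E$. They do not depend on the truth table. The labeling steers $(E,j)$ unless the table is constant on them. By (C), this has probability at most $2(2^{-R}+1/N)\le4/N$. The claim follows because $M\le N^{O(1)}$. □

The main step is the following.

**Lemma 4 (Amplification).** *There is a constant $C_s$, depending only on $s$, such that*

$$\delta_{h+1}\le C_s\big(\delta_h^{\,9s}+\delta_0^{\,2^s}\big).\tag{7}$$

*Proof.* Fix an admissible $Y$ and a state $(E,j)$ with $j+3e_{h+1}\le t$. We *process* the labelings in (3) one at a time. Processing a labeling $z$ of degree $e$ at a state $(E',j')$ leads to at most three successor states.

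- If $j'+e\le t$, the splitting rule gives a *free* successor $(E'\cap\{z=\beta\},\,j'+e)$. We have no control over $\beta$.
- If $z$ steers $(E',j')$, then for each $\beta\in\{0,1\}$ there is a *steered* successor $(E'',j'+3e)$ with $E''\subseteq E'\cap\{z=\beta\}$.

All choices are made by a fixed rule that depends only on $Y$, the state and the labeling. Put $K:=3^{16s}(1+9\cdot2^{4s})^3$.

*Bad address labelings.* Order the $16s$ address labelings group by group. Let $\mathcal S_r$ be the set of all states reachable from $(E,j)$ by processing the first $r$ of them. It has at most $3^r\le K$ elements and is determined by these $r$ labelings. Call labeling number $r+1$ *bad* if it is stuck at some state in $\mathcal S_r$. Conditionally on its predecessors, this has probability at most $K\delta_h$. A union bound over the positions gives

$$\Pr[\text{at least }9s\text{ address labelings are bad}]\le2^{16s}(K\delta_h)^{9s}.\tag{8}$$

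*Bad table labelings.* For a group $i$, let $\mathcal S^{(i)}$ be the set of all states reachable from $\mathcal S_{16s}$ by processing at most three table labelings of the *other* groups, in any order. Each step offers $3\cdot2^{4s}$ labelings with at most three successors each, so $|\mathcal S^{(i)}|\le K$. Call $y_{i,\omega}$ *bad* if it is stuck at some state in $\mathcal S^{(i)}$.

Condition on everything except the table labelings of group $i$. Then $\mathcal S^{(i)}$ is fixed, and these labelings are bad independently, each with probability at most $K\delta_0$. Hence

$$\Pr[\text{some group has at least }2^s\text{ bad table labelings}]\le4\cdot2^{2^{4s}}(K\delta_0)^{2^s}.\tag{9}$$

It remains to show that $f$ steers $(E,j)$ if neither of the events in (8) and (9) occurs.

*Choosing the addresses.* Fewer than $9s$ address labelings are bad, so at most two groups contain $3s$ or more of them. Select two groups with fewer than $3s$ bad address labelings, and call them *open*. In each open group, designate $s$ address labelings that are not bad.

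Process the address labelings in order. Use steered successors for the designated ones and free successors for all others. Within an open group $i$, the designated bits can be chosen arbitrarily, since their labelings are not stuck at any reachable state. The $2^s$ choices lead to $2^s$ distinct addresses. At least one of these addresses, say $\omega_i$, has a table labeling that is not bad, and we make the corresponding choice. We arrive at a state in $\mathcal S_{16s}$ on whose set all four addresses $z_i=\omega_i$ are constant.

*Choosing the output.* Let $\beta\in\{0,1\}$. First process $y_{i,\omega_i}$ for the two groups that are not open, using free successors. This fixes two inputs of $\operatorname{Sort}$. By Lemma 2, the other two inputs have values that produce the output $\beta$. We obtain these values by steered successors. This is possible because, for each open group $i$ in turn, the current state lies in $\mathcal S^{(i)}$ and $y_{i,\omega_i}$ is not bad. The final set is contained in $E\cap\{f=\beta\}$.

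*Degree count.* In total, the second component of the state increases by

$$14s\,e_h+2s\cdot3e_h+2\cdot1+2\cdot3\ =\ 20s\,e_h+8\ \le\ 24s\,e_h+6\ =\ 3e_{h+1}.$$

Thus no step exceeds the bound $t$, so all the successors that we used exist. The final set is $(j+3e_{h+1})$-heavy, as required. □

We return to the equations of Section 3.3, where $t=3e_h$.

**Lemma 5 (Blocks).** *Let $\tau:=M^{-3t}/4$. For each fixed real vector $x=(Y_0,Y_1)$, the block of $f\sim\mathcal D_h$ has a residual with $|r_\nu(x)|>\tau$ with probability at least $1-\delta_h$.*

*Proof.* Equations (5a) and (5b) belong to every block, so we may assume that their residuals are at most $\tau$ in absolute value. By (5a), there is a $\beta$ with $|Y_\beta(1)|\ge1/3$. Let $Y$ be the restriction of $Y_\beta$ to $F_t$. Then $(\Sigma^V,0)$ is a state.

Suppose that a $t$-heavy set $E$ is contained in $\{\chi=1\}$, where $\chi\in F_e$ is an indicator function. Then $\mathbf 1_E=\mathbf 1_E\,\chi$. Expanding $\mathbf 1_E$ by Lemma 1 gives

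$$\tfrac13M^{-t}\le|Y_\beta(\mathbf 1_E\,\chi)|\le M^{2t}\max_m|Y_\beta(m\chi)| .$$

Hence $|Y_\beta(m\chi)|>\tau$ for some monomial $m$ of $F_t$.

For $\chi=\chi_T$ this contradicts our assumption, so $Y$ is admissible. Therefore $f$ steers $(\Sigma^V,0)$ with probability at least $1-\delta_h$. In that case the same argument applies to $\chi=\mathbf 1[f\ne\beta]$ and gives a large residual in (5c). □

**Proposition 1.** *For every $\kappa\in\mathbb N$ one can choose $h,s,B$ and a dimension $N\le d\le N^{O(1)}$ with the following properties. One datum $(a,b)\in\mathbb Z^d\times\mathbb Z$ of Algorithm 1 is computed in polynomial time and has polynomially bounded entries. If the formula is unsatisfiable and $N$ is large, then*

$$\Pr\big[\,|\langle a,x\rangle-b-o|\le1\,\big]\le d^{-\kappa}\qquad\text{for all }x\in\mathbb R^d,\ o\in\mathbb R.\tag{10}$$

*Proof.* Choose $h$ with $\frac\gamma9\left(\frac98\right)^h>\kappa$, and then $s$ with $2^s\ge(9s)^h$. By Lemma 1 and (4), the number of unknowns is at most

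$$2M^{4e_h}\le M^{9(8s)^h}=:d .$$

We add unused unknowns so that there are exactly $d$. Lemmas 3 and 4 give $\delta_i=O(M^{-\gamma(9s)^i})$ for all $i\le h$, by induction. Consequently, for large $N$,

$$\delta_h=O\big(d^{-\frac\gamma9(9/8)^h}\big)\le\tfrac12d^{-\kappa}.$$

Suppose that the block has a residual with $|r_\nu(x)|>\tau$, and fix all coefficients except $\rho_\nu$. At most $2/\tau+1$ values of $\rho_\nu$ lead to the event in (10). By Lemma 5, the choice $B:=2d^\kappa(2/\tau+1)$ proves (10). Since $h$ and $s$ are constants, all quantities are polynomial in $N$. □

To pass from a fixed $x$ to all $x$, we use a sample compression argument, cf. [12].

**Lemma 6 (Sampling).** *Let $P\subseteq\mathbb R^m$ be a nonempty polyhedron, $0<\varepsilon\le1$, $\theta>0$ and $n\ge2$. Let $H_i=\{x\colon|\langle a_i,x\rangle-b_i|\le\theta\}$, $i\in[n]$, be independent random slabs with $\Pr[x\in H_i]\le n^{-1-4/\varepsilon}$ for all $x\in P$. Then, with probability at least $1-2/n^2$, every $I\subseteq[n]$ with $P\cap\bigcap_{i\in I}H_i\neq\emptyset$ satisfies $|I|\le(1+\varepsilon)\operatorname{rank}\{a_i\colon i\in I\}$.*

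*Proof.* For such an index set $I$, let $x_I$ be the point of minimal norm in $P\cap\bigcap_{i\in I}H_i$. By the optimality conditions and Carathéodory's theorem for cones, $x_I=x_S$ for a subset $S\subseteq I$ whose vectors $a_i$ are linearly independent. If $I$ violates the claim, then $x_S$ lies in at least $u_j:=\lfloor\varepsilon j\rfloor+1$ slabs with indices outside $S$, where $j=|S|$.

For fixed $S$, the point $x_S$ is independent of the other slabs. Since $u_j\ge\varepsilon(j+1)/2$, the failure probability is at most

$$\sum_{j\ge0}n^j\,\big(n^{-4/\varepsilon}\big)^{u_j}\le\sum_{j\ge0}n^{j-2(j+1)}\le\frac2{n^2}.\qquad\square$$

*Proof of Theorem 1.* Put $w:=\lceil2/\varepsilon\rceil$. Apply Proposition 1 with $\kappa\ge w(1+4/\varepsilon)$, and run Algorithm 1 with $n=d^w$. Then $2d\le d^2\le n^\varepsilon$. Part (i) follows from (6). Part (ii) follows from (10) with $o=0$ and Lemma 6 with $P=\mathbb R^d$. □

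*Proof of Theorem 2.* Take $h=0$. The distribution $\mathcal D_0$ is uniform on an explicit multiset of polynomial size. For every member $f$ and every $\rho\in[JN]$, output the equation $\sum_\nu\rho^{\nu-1}r_\nu(x)=0$. Part (i) again follows from (6).

If $x$ does not solve the block of $f$, the left-hand side is a nonzero polynomial in $\rho$ with fewer than $J$ roots. For an unsatisfiable formula, Lemmas 3 and 5 thus show that $x$ solves at most a fraction $M^{-\gamma}+1/N$ of all equations. Since $n\le N^{O(1)}$, this is at most $n^{-c}$ for some $c>0$. □

## 5 Applications

The reduction of Theorem 1 never errs on satisfiable formulas. A polynomial-time algorithm that distinguishes (i) from (2) for all large $n$ would therefore put 3SAT into coRP, which implies NP = ZPP.

**Convex Relaxations.** The following statement applies to every way of relaxing (1), segmenting the parameter space and rounding.

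**Corollary 1.** *Assume NP ≠ ZPP, let $0<\varepsilon<1$, and put $K=\lfloor n^{1-\varepsilon}/2\rfloor$. Consider problem (1) with $l=1$, integer data and $d$ part of the input.*

*(a) No polynomial-time algorithm returns, for all large instances with $\operatorname{opt}_2=0$, a list of vectors of which at least one fits more than $n^\varepsilon$ equations.*

*(b) No polynomial-time algorithm returns, for all these instances, $K$ vectors with objective value below $n/2$.*

*(c) Let $\operatorname{val}\le\operatorname{opt}_2$ be a lower bound that can be computed up to an additive error $1$ in polynomial time. Then there are arbitrarily large instances with $\operatorname{val}\le2$ and $\operatorname{opt}_K\ge n/2$.*

*Proof.* The outputs in (a) and (b) can be checked, and they cannot exist under (2). In (c), the computed value is at most $1$ in case (i). If the claim failed, it would exceed $1$ on all large instances satisfying (2). □

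This also locates the obstacle in the relaxation of [20, Eq. (21)]. Let the segmentation consist of single points $v_1,\dots,v_m$. The disjunctive constraint then makes all matrices diagonal, and the relaxation becomes

$$\min\sum_{i,r}\lambda_{ir}\,(\langle a_i,v_r\rangle-b_i)^2\quad\text{s.t.}\quad0\le\lambda_{ir}\le\lambda_r^*,\quad\sum_r\lambda_{ir}=1,\quad\sum_r\lambda^*_r=k .$$

Under (2), its value is at least $n-\sum_r\lambda_r^*|I(v_r)|\ge n-kn^\varepsilon$. In case (i), its value for $k=2$ is zero as soon as the points include $x_1$ and $x_2$. With the exponential segmentation $\{0,1\}^d$, it thus separates the two cases. Removing the symmetry does no harm on these instances. What cannot be done efficiently, by Corollary 1, is to find a small segmentation that preserves this separation.

**Hyperplane Clustering.** The same gap holds if points are fitted by hyperplanes and errors are measured by Euclidean distance.

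**Theorem 3.** *Let $0<\varepsilon<1$ and $C\in\mathbb N$. For $n$ rational points in a space whose dimension is part of the input, it is NP-hard under randomized reductions, with one-sided error as in Theorem 1, to distinguish the following cases.*

*(i) All points lie within distance $1$ of the union of two hyperplanes through the origin.*

*(ii) Every affine hyperplane has at most $n^\varepsilon$ of the points within distance $2^{n^C}$.*

*Proof.* Put $w:=\lceil2/\varepsilon\rceil$ and apply Proposition 1 with $\kappa=5w+1$. Set

$$n:=d^w,\qquad\delta:=d^{-\kappa},\qquad\eta:=\frac{\delta}{2d^3\,2^{n^C}},\qquad\theta:=\frac{\eta\delta}{2d}.$$

Draw $n$ independent points

$$p=(a+\eta\xi,\ -\eta b)\in\mathbb R^{d+1}.$$

Here $(a,b)$ is a datum of Algorithm 1, and $\xi$ is independent and uniform in $\{\delta,2\delta,\dots,1\}^d$.

Let the formula be satisfiable. By (6), we have $\langle a,x\rangle=b$ for one of two fixed vectors $x\in\{0,1\}^d$. Then $\langle p,(\eta x,1)\rangle=\eta^2\langle\xi,x\rangle$. So $p$ lies within distance $\eta^2d$ of the hyperplane with normal $(\eta x,1)$.

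Let the formula be unsatisfiable. Write an affine hyperplane as $\langle p,(u,v)\rangle=o$ with $\|(u,v)\|_\infty=1$. If $p$ lies within distance $\theta/d$ of it, then

$$|\langle p,(u,v)\rangle-o|\le\theta.\tag{11}$$

For fixed $(u,v,o)$, this event has probability at most $3\delta$, as the following two cases show.

- Some $|u_j|$ is at least $1/(2d)$. Fix all random choices except $\xi_j$. The $1/\delta$ possible values of the inner product are at least $\theta$ apart, so at most three of them satisfy (11).
- We have $\|u\|_\infty<1/(2d)$. Then we may assume $v=1$, and $|\langle\xi,u\rangle|\le1/2$. Dividing (11) by $\eta$ gives $|\langle a,u/\eta\rangle-b-o/\eta|\le1$. By (10), this has probability at most $\delta$.

Since $3\delta\le n^{-5}$, Lemma 6 applies, with $1$ in place of $\varepsilon$, to the slabs (11) in the variables $(u,v,o)\in\mathbb R^{d+2}$. We use it for each of the $2(d+1)$ facets of the cube $\|(u,v)\|_\infty\le1$. With probability at least $1-4(d+1)/n^2$, every hyperplane has at most $2(d+2)\le n^\varepsilon$ points within distance $\theta/d$. Finally, $(\theta/d)/(\eta^2d)=2^{n^C}$, so dividing all points by $\eta^2d$ completes the proof. □

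## 6 Conclusion

We determined how many clusters a polynomial-time method needs, in the worst case and in unbounded dimension, to explain data that consist of two. Unless NP = ZPP, it is more than $n^{1-\varepsilon}$ for every $\varepsilon>0$. Under this assumption, guarantees for tractable convex relaxations must restrict the data or the dimension, and using surplus clusters does not remove this need.

Two questions remain open. The exponent $1-\varepsilon$ relies on random sampling, while our deterministic reduction gives only some positive exponent. Moreover, Theorem 3 uses a small positive error to exclude vertical hyperplanes, so it does not address exact covering by arbitrary hyperplanes.
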